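# A UNIVERSAL REPRESENTATION CAN IDENTIFY COMPLEMENTARY-LABEL PROPENSITIES, AT A SHARP SUB-POLYNOMIAL RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In instance-dependent complementary multi-label learning (CMLL), a label is marked with probability equal to the product of its irrelevance probability and its selection probability. The recent ID-CMLL method separates the two by fitting two logistic heads on a frozen representation. However, its guarantee gives no rate for this step, and it needs features whose support has interior points. We determine how far the guarantee can be improved for a family of universal representations. We assume an input density bounded below on a cube of fixed dimension, correctly specified heads in a sufficiently large fixed ball, signal strength at least $s$, and average irrelevance dominance. For the exponential kernel, and for Gaussian-kernel features concatenated with the input, both probabilities are identifiable and the minimax excess cross-entropy per label is

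$$\exp\Big(-\Theta\big(s\sqrt{\log n/\log\log n}\,\big)\Big)\qquad\text{as }n\to\infty .$$

Thus no learner attains a polynomial rate. Global minimizers of the ID-CMLL objectives, with a polynomially vanishing penalty, are optimal up to the constant in the exponent. The upper bound rests on an approximate version of Borel's theorem on sums of exponentials.

## 1 INTRODUCTION

Annotators often find it easier to rule a label out than to list all relevant ones. CMLL trains a multi-label classifier from such exclusions (Gao et al., 2025). When the chance of an exclusion depends on the instance, each label poses a positive-unlabeled problem with an unknown propensity. Its observed frequency is a product $q=(1-\eta)e$, and the learner has to split this product.

ID-CMLL (Anonymous, 2027) models both factors as logistic heads on a frozen representation. Its Theorem 2.9 proves identification and consistency when the support of the features contains an open set. Its Theorem 2.12 bounds the excess risk by standard complexity terms plus a nuisance error $\varepsilon_n$, which is shown only to vanish. These results leave a tension. Correct specification is plausible only for an expressive representation, yet unrestricted factors are not identifiable. Moreover, the open-set condition fails for every Lipschitz backbone whose output is wider than its input.

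We show that a representation can be universal and still identify both factors, and we compute the statistical cost. Our contributions are as follows.

- **Stable identification.** For features that extend to entire functions of order $\rho\ge1$ and finite type, we bound the error in the two factors by the error in their product. The open-set condition on the features is not needed.
- **A lower bound for all learners.** If the representation also meets a richness condition, the excess risk per label is at least $\exp(-Cs(\log n/\log\log n)^{1/\rho})$ for large $n$. The bound already holds for estimating a class prior.
- **A matching upper bound.** ID-CMLL, including its orientation rule, Hájek normalization and non-negative correction, attains this rate with another constant in place of $C$.

All three results use the assumptions of Section 2.1.

**Table 1:** Guarantees under instance-dependent selection.

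| Work | Model | Unknown $e$ | Guarantee | Lower bound |
|---|---|---|---|---|
| Coudray et al. (2022) | VC class, 0–1 loss | × | polynomial rate | ✓ |
| Furmańczyk et al. (2023) | affine logits | ✓ | consistency | × |
| Tomo et al. (2026) | affine logits, mixed support | ✓ | identification | × |
| Anonymous (2027) | frozen features, open support | ✓ | consistency | × |
| This paper | rich features of order $\rho$ | ✓ | rate in Eq. (8) | ✓ |

## 2 Methodology

This section sets up the model and states the results. Proofs are in the appendices.

### 2.1 Problem Setup

The input $\mathbf x$ has a fixed density, bounded away from zero, on $\mathcal X=[-1,1]^m$. For $j\le K$, let $y_j=1$ mean that label $j$ is relevant and $\bar y_j=1$ that it is marked as complementary. Relevant labels are never marked. Put

$$\eta_j(\mathbf x)=p(y_j=1\mid\mathbf x),\qquad e_j(\mathbf x)=p(\bar y_j=1\mid \mathbf x,y_j=0),\qquad \pi_j=\mathbb E[1-\eta_j(\mathbf x)].$$

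The learner sees $n$ independent copies of $(\mathbf x,\bar{\mathbf y})$. Labels may be dependent, and complementary sets may be empty (see the remark in Appendix E). With $\ell(t)=-\log t$ and $\bar\ell(t)=-\log(1-t)$, the risk is

$$R(f)=\sum_{j=1}^K\mathbb E\big[y_j\ell(f_j(\mathbf x))+(1-y_j)\bar\ell(f_j(\mathbf x))\big].$$

A *representation* is a fixed map $h$ from $\mathcal X$ to a real Hilbert space. A *head* is a function $a=\langle\mathbf w,h\rangle+c$. Its norm $\|a\|_h$ is the least value of $(\|\mathbf w\|^2+c^2)^{1/2}$ among such expressions. The representation is *universal* if heads are dense in $C(\mathcal X)$. We write $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X$, $\operatorname{osc}a=\max_{\mathcal X}a-\min_{\mathcal X}a$, and $\sigma$ for the sigmoid. For a pair $a=(a_1,a_2)$, let $q_a=\sigma(a_1)\sigma(a_2)$.

**Assumption 2.1 (Double-Logistic Model with Signal $s$).** Fix $B>0$, $\delta\in(0,1)$ and $s\in(0,1]$. For each $j$ there are heads $a_1,a_2$ of norm at most $B$ such that:

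1. $1-\eta_j=\sigma(a_1)$ and $e_j=\sigma(a_2)$;
2. each of $a_1$, $a_2$, $a_1-a_2$ and $a_1+a_2$ has oscillation at least $s$;
3. $\mathbb E[1-\eta_j]\ge\mathbb E[e_j]+\delta$.

Items 1 and 3 are Assumptions 2.6 and 2.7 of Anonymous (2027). Item 2 quantifies the non-degeneracy condition of their Theorem 2.9. Let $\mathcal P(s)$ be the set of laws satisfying Assumption 2.1. The minimax excess risk per label, over all learners, is

$$\mathfrak M_n(s)=\frac1K\,\inf_{\hat f}\ \sup_{\mathcal P(s)}\ \mathbb E\big[R(\hat f)-R(\eta)\big].$$

### 2.2 Representations of Finite Order

Fix $\rho\ge1$. Let $\mathcal E(A,\rho)$ consist of the entire functions on $\mathbb C^m$ that are real on $\mathbb R^m$ and satisfy

$$|a(\mathbf z)|\le A\exp\big(A\max_i|z_i|^\rho\big).$$

In one variable, write $D_r=\{|z|\le r\}$ and $\|u\|_r=\max_{D_r}|u|$.

**Definition 2.2 (Order).** The representation has *order at most $\rho$* if, for some $A$, every head of norm at most 1 extends to a member of $\mathcal E(A,\rho)$.

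**Definition 2.3 (Richness).** The representation is *$\rho$-rich* if the coordinate $x_1$ is a head and there are $A\ge1$ and $\kappa\ge0$ with the following property. Let $r\ge A$, and let $u$ be holomorphic on $D_r$ and real on the real axis, with $\|u\|_r\le1$. Then some head $\tilde u$ satisfies

$$\|\tilde u\|_h\le Ar^\kappa,\qquad \sup_{\mathbf x\in\mathcal X}|\tilde u(\mathbf x)-u(x_1)|\le r^{-r^\rho/A}.\tag{1}$$

Section 3 verifies both properties for the kernels named in the abstract. Our rates are expressed through

$$r_t=\Big(\frac{\log t}{\log\log t}\Big)^{1/\rho},\qquad t\ge16.$$

### 2.3 Stable Identification under a Fixed Representation

As in Anonymous (2027), we start from the identity

$$1/q_a-1=\mathrm e^{-a_1}+\mathrm e^{-a_2}+\mathrm e^{-a_1-a_2}.\tag{2}$$

**Lemma 2.4 (Identification).** *Let $a_1,a_2,b_1,b_2$ be entire and real on $\mathbb R^m$, with $a_1$, $a_2$ and $a_1-a_2$ non-constant. If $q_a=q_b$ on $\mathcal X$, then $\{a_1,a_2\}=\{b_1,b_2\}$.*

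A sample gives only $q_a\approx q_b$, so we must understand sums of exponentials that nearly vanish. Direct analytic continuation is ineffective, because such sums can grow doubly exponentially. The next result assumes only that the exponents are at most exponentially large.

**Theorem 2.5 (Approximate Borel Theorem).** *For each $k\ge2$ there is $C_k\ge1$ with the following property. Let $r\ge C_k$ and $T\ge\log r$. Let $\varphi_1,\dots,\varphi_k$ be entire on $\mathbb C$ with*

$$\|\varphi_i\|_r\le \mathrm e^T,\qquad\|\varphi_i\|_k\le T,\qquad\Big\|\sum_{i=1}^k\mathrm e^{\varphi_i}\Big\|_k\le r^{-C_kT}.$$

*Then at least one of the following holds:*

*(a) $\|\sum_{i\in J}\mathrm e^{\varphi_i}\|_k\le\mathrm e^{-T}$ for some non-empty proper subset $J$ of $\{1,\dots,k\}$;*

*(b) $\|\varphi_i-\varphi_j\|_{r/C_k}\le C_kT$ for all $i,j$.*

We apply this theorem twice. If no subsum is small, the first application improves the bound on the logits from $\exp(O(r^\rho))$ to $O(r^\rho)$. The second improves it to a small multiple of $sr$, which is incompatible with signal $s$. So some subsum is small, and this forces the factors to be close.

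**Theorem 2.6 (Stable Identification).** *There is $c=c(A,\rho)>0$ such that, for each $s\in(0,1]$, the following holds for all $0<\epsilon\le\epsilon_0(A,\rho,m,s)$. Let $a_1,a_2,b_1,b_2\in\mathcal E(A,\rho)$, where $a_1$, $a_2$ and $a_1-a_2$ have oscillation at least $s$. If $\|q_a-q_b\|_\infty\le\epsilon$, then after possibly exchanging $b_1$ and $b_2$,*

$$\max_{k=1,2}\|a_k-b_k\|_\infty\le\exp(-c\,s\,r_{1/\epsilon}).\tag{3}$$

### 2.4 Theoretical Guarantees

Below, $c$ and $C$ are positive constants that may depend on $h,\rho,m,B,\delta$, but not on $s$, $K$ or $n$.

**Theorem 2.7 (Lower Bound).** *Let $h$ be $\rho$-rich and $B\ge B_0(h,\delta)$. For all $n\ge16$ and $s\in(0,1]$,*

$$\mathfrak M_n(s)\ge c\,r_n^{-2\kappa}\exp(-Cs\,r_n).\tag{4}$$

*The right-hand side also bounds from below:*

*(i) the minimax mean squared error for estimating $\pi_j$;*

*(ii) the minimax excess risk per label given the exact law of $(\mathbf x,\bar{\mathbf y})$, if the true logits may differ by $1/n$ in $\|\cdot\|_\infty$ from a pair allowed by Assumption 2.1.*

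Part (ii) shows that a very small misspecification can cause a much larger error, which no amount of data removes.

For the upper bound we use ID-CMLL, which treats each label $j$ in three steps.

1. Over heads $b_1,b_2$ of norm at most $B$, minimize
$$\frac1n\sum_{i=1}^n\big[\bar y_{ij}\ell(q_b(\mathbf x_i))+(1-\bar y_{ij})\bar\ell(q_b(\mathbf x_i))\big]+\lambda_n\big(\|b_1\|_h^2+\|b_2\|_h^2\big).\tag{5}$$
2. Let $\hat\pi_j$ be the larger of the sample means of the two fitted factors, and let $\hat e_j$ be the other factor.
3. Put $\hat W_j=\frac1n\sum_i\bar y_{ij}/\hat e_j(\mathbf x_i)$ and $\omega_{ij}=\hat\pi_j\bar y_{ij}/(\hat W_j\hat e_j(\mathbf x_i))$, with $\omega_{ij}=0$ if $\hat W_j=0$. Over $f_j=\sigma(-b)$ with $\|b\|_h\le B$, minimize
$$\Big|\frac1n\sum_i(1-\omega_{ij})\ell(f_j(\mathbf x_i))\Big|+\frac1n\sum_i\omega_{ij}\bar\ell(f_j(\mathbf x_i)).\tag{6}$$

**Theorem 2.8 (Upper Bound).** *Let $h$ have order at most $\rho$, let $0\le\lambda_n\le n^{-1/3}$, and let $\hat f$ be obtained from global minimizers of Eqs. (5) and (6). There is $n_0$, depending on $s$, the input density and $h,\rho,m,B,\delta$, such that for $n\ge n_0$,*

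$$\sup_{\mathcal P(s)}\mathbb E\big[R(\hat f)-R(\eta)\big]\le K\exp(-c\,s\,r_n).\tag{7}$$

Under the hypotheses of both theorems, for each fixed $s$ and all large $n$, we therefore have

$$\boxed{\ \exp(-Cs\,r_n)\le\mathfrak M_n(s)\le\exp(-c\,s\,r_n).\ }\tag{8}$$

Since $r_n=o(\log n)$, this is slower than every power of $n$. As the target excess risk $\varepsilon$ tends to zero, the necessary and sufficient sample size satisfies

$$\log n\asymp\big(s^{-1}\log(1/\varepsilon)\big)^\rho\log\log(1/\varepsilon).$$

With the true $e_j$ and $\pi_j$, step 3 converges at a polynomial rate (Appendix F). The slowdown thus lies in the nuisance term $\varepsilon_n$, and no other propensity estimator avoids it.

## 3 Examples

**Proposition 3.1 (Universal Identifying Representations).** *The following representations are universal, have order at most $\rho$, and are $\rho$-rich:*

*(i) the feature map of the kernel $\sum_{k\ge0}(\mathbf x^\top\mathbf x')^k/(k!)^{2/\rho}$, for any $\rho\ge1$, with $\kappa=0$;*

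*(ii) the feature map of the kernel $\mathbf x^\top\mathbf x'+\exp(-|\mathbf x-\mathbf x'|^2/2)$, with $\rho=2$ and $\kappa=3m/2$.*

For $\rho=2$, example (i) is the exponential kernel $\exp(\mathbf x^\top\mathbf x')$. Since $\kappa=0$, Eq. (4) keeps the risk above a constant while $r_n\le1/s$. For small $s$, this lasts until $\log n$ is of order $s^{-2}\log(1/s)$.

The hard instances for example (i) use only features of degree $O(\log n/\log\log n)$. Hence Eq. (4) also holds for the finite-dimensional representation truncated at that degree.

Representations with less smoothness lose identification altogether.

**Proposition 3.2 (Failure Beyond Entire Features).** *Suppose that, for some $r,A\ge1$, every $u$ holomorphic on $D_r$ and real on the real axis gives a head $u(x_1)$ of norm at most $A\|u\|_r$. If $B\ge B_0(h,\delta)$, then $\mathfrak M_n(s)\ge c$ for all $n$ and all $s\in(0,1]$.*

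By Cauchy's estimates with $r=2$, the hypothesis holds whenever the heads form a Sobolev space on $\mathcal X$. This covers the Laplace and Matérn kernels.

## 4 Conclusion

Double-logistic identification extends to universal representations with entire features. For rich representations of order $\rho$, we found the minimax rate up to the constant in its exponent, and ID-CMLL attains it.

The upper bound concerns a fixed backbone and global minimizers. Its threshold $n_0$ comes from a compactness argument and is not explicit. The lower bound uses a linear head, so we do not claim it for the Gaussian kernel alone.

## A Related Work

### A.1 Learning with Unknown Selection Probabilities

Furmańczyk et al. (2023) proved identification up to exchange, and consistency, for two affine logits. Rejchel et al. (2023) studied joint risk minimization in that model, and Tomo et al. (2026) extended identification to mixed continuous and discrete covariates. Liu et al. (2024) analysed a related exponential-tilting model and suggested using pretrained embeddings. Additive density-ratio models (arXiv:2508.12446 and arXiv:2612.47769) give nonparametric identification when the labeled examples are an unbiased sample of their class. Coudray et al. (2022) obtained nearly matching risk bounds with known propensities.

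The fragility of identification through a link function is well recognized. Hastie and Fithian (2013) stress that a rescaled logistic curve can be very close to another logistic curve. Our lower bound starts from this rescaling idea and measures how well it can be imitated within a fixed norm ball. The final testing step is the standard argument of Le Cam and Assouad (Tsybakov, 2009).

### A.2 Sums of Exponentials

Lemma 2.4 follows the identification proof of Anonymous (2027), with Borel's theorem replacing the independence of ordinary exponentials. Cartan (1928) studied exact identities among exponentials on a disc. The form of Theorem 2.5, a small subsum or a height bound, is modelled on the function-field unit theorem of Brownawell and Masser (1986). Elimination by differentiation is classical in this subject, as is the minimum-modulus estimate in Lemma C.1. Coman and Poletsky (2007) bound how small a polynomial can be on the graph of an entire function of finite order. In our setting the identity holds only approximately on a small disc, and the exponentials may have infinite order.

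## B Proof of Lemma 2.4 (Identification)

We use the following theorem of Borel (1897). *If $\varphi_1,\dots,\varphi_k$ are entire on $\mathbb C$ and all differences $\varphi_i-\varphi_j$ with $i\ne j$ are non-constant, then the functions $\mathrm e^{\varphi_i}$ are linearly independent over $\mathbb C$.* It extends to $\mathbb C^m$ by restricting to a line on which the differences remain non-constant.

Put
$$(\alpha_1,\alpha_2,\alpha_3)=(-a_1,-a_2,-a_1-a_2),\qquad(\beta_1,\beta_2,\beta_3)=(-b_1,-b_2,-b_1-b_2).\tag{9}$$
By Eq. (2) and the identity theorem, $\sum_i\mathrm e^{\alpha_i}=\sum_i\mathrm e^{\beta_i}$ on $\mathbb C^m$.

Group the six exponents modulo additive constants. The $\alpha_i$ lie in three different groups, and by Borel's theorem the terms of each group cancel. So each of these groups contains exactly one $\beta_l$, and $\mathrm e^{\beta_l}=\mathrm e^{\alpha_i}$. Since the exponents are real on $\mathbb R^m$, the $\beta$'s are a permutation of the $\alpha$'s. Summing them gives $2\beta_3=2\alpha_3$. Hence $\{\beta_1,\beta_2\}=\{\alpha_1,\alpha_2\}$. ∎

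## C Proof of Theorem 2.5 (Approximate Borel Theorem)

All functions here are entire, $r\ge16$ and $T\ge\log r$. Call $f$ *$(r,T)$-regular* if $\|f\|_r\le\mathrm e^T$ and $\|f\|_{r/2}\ge\mathrm e^{-T}$.

**Lemma C.1.** *Let $f$ and $g$ be $(r,T)$-regular. Then $\|f\|_1\ge r^{-3T}$. Moreover, for an absolute constant $M$, there is $\tau\in[r/8,r/4]$ such that $|f|,|g|\ge\mathrm e^{-MT}$ on $|z|=\tau$.*

*Proof.* Hadamard's three-circles theorem, with $\theta=\log2/\log r$, gives $-T\le\theta\log\|f\|_1+(1-\theta)T$. This proves the first claim.

For the second, rescale $D_r$ to the unit disc. The Poisson–Jensen formula gives
$$T-\log|f(z)|=U(z)+\sum_\zeta G(z,\zeta),\qquad G(z,\zeta)=\log\Big|\frac{1-\bar\zeta z}{z-\zeta}\Big|,$$
where $U\ge0$ is harmonic and $\zeta$ runs over the zeros of $f$ in the open disc. The left side is at most $2T$ at some $z_0\in D_{1/2}$. Harnack's inequality then gives $U\le10T$ on $D_{1/4}$. Also,
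$$G(z_0,\zeta)\ge\frac{(1-|z_0|^2)(1-|\zeta|^2)}{2|1-\bar\zeta z_0|^2}\ge\frac{1-|\zeta|}6,$$
so $\sum_\zeta(1-|\zeta|)\le12T$.

The maximum of $G(\cdot,\zeta)$ on $|z|=\tau$ is $\log\frac{1-\tau|\zeta|}{|\tau-|\zeta||}$. For $|\zeta|\le1/2$, its integral over $\tau\in[1/8,1/4]$ is bounded by an absolute constant. For $|\zeta|>1/2$, it is at most $5(1-|\zeta|)$ throughout this range. Therefore
$$\int_{1/8}^{1/4}\max_{|z|=\tau}\big(T-\log|f(z)|\big)\,d\tau=O(T).$$
The same holds for $g$. Both integrands are non-negative, so some $\tau$ makes both $O(T)$. ∎

**Lemma C.2.** *Let $f,g$ be $(r,T)$-regular, $\|\alpha\|_r\le2\mathrm e^T$ and $|\alpha(0)|\le2T$. Put $M'=4M+8$ and*
$$V=f'g-fg'+\alpha'fg.$$
*Then $V$ is $(r/2,M'T)$-regular, or $\|\alpha\|_{r/16}\le M'T$.*

*Proof.* Cauchy's estimates give $\|V\|_{r/2}\le(8/r)\mathrm e^{3T}\le\mathrm e^{M'T}$. If $V$ is not regular, then $\|V\|_{r/4}<\mathrm e^{-M'T}$. On the circle $|z|=\tau$ of Lemma C.1, it follows that $|V/(fg)|\le\mathrm e^{-T}\le1/r$.

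Now $V/(fg)$ is the logarithmic derivative of $f\mathrm e^\alpha/g$. Hence $\log|f\mathrm e^\alpha/g|$ varies by at most $\pi\tau/r\le1$ on the circle. Each of $\log|f|$ and $\log|g|$ varies there by at most $(M+1)T$. So $\operatorname{Re}\alpha$ varies by at most $(2M+3)T$, and its mean is $\operatorname{Re}\alpha(0)$. The Borel–Carathéodory inequality gives
$$\|\alpha-\alpha(0)\|_{\tau/2}\le2\max_{|z|=\tau}\operatorname{Re}\big(\alpha(z)-\alpha(0)\big)\le(4M+6)T.$$
Since $\tau/2\ge r/16$, the claim follows. ∎

**Lemma C.3.** *Let $L_1=16$ and $L_k=M'L_{k-1}+3$. Suppose that $r\ge L_k$, that $v_1,\dots,v_k$ are $(r,T)$-regular, and that $\|\varphi_i\|_r\le\mathrm e^T$ and $\|\varphi_i\|_k\le T$ for all $i$. Then*
$$\Big\|\sum_{i=1}^kv_i\mathrm e^{\varphi_i}\Big\|_k\ge r^{-L_kT},\qquad\text{or}\qquad\|\varphi_i-\varphi_j\|_{r/L_k}\le L_kT\ \text{ for some }i\ne j.$$

*Proof.* For $k=1$, Lemma C.1 gives the lower bound $r^{-3T}\mathrm e^{-T}$, which suffices.

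For $k\ge2$, let $S=\sum_iv_i\mathrm e^{\varphi_i}$ and $V_i=v_i'v_k-v_iv_k'+(\varphi_i-\varphi_k)'v_iv_k$. Then
$$\sum_{i<k}V_i\mathrm e^{\varphi_i}=v_kS'-(v_k'+\varphi_k'v_k)S.\tag{10}$$
By Cauchy's estimates, the right side is at most $(2+T)\mathrm e^T\|S\|_k\le r^{3T}\|S\|_k$ in modulus on $D_{k-1}$.

By Lemma C.2, either $\|\varphi_i-\varphi_k\|_{r/16}\le M'T$ for some $i<k$, and we are done, or all the $V_i$ with $i<k$ are $(r/2,M'T)$-regular. In the latter case, apply the induction hypothesis to the left side of Eq. (10) with parameters $(r/2,M'T)$. Each of its alternatives implies the corresponding alternative for $k$. ∎

**Merging the exponents.** Define
$$\Gamma_k=1,\qquad\Gamma_{l-1}=2\Gamma_l+L_l(\Gamma_l+k),\qquad C_k=2k\Gamma_1.$$
Assume that (a) fails. For $l=k,k-1,\dots,1$ we construct a partition of $\{1,\dots,k\}$ into $l$ blocks such that
$$\|\varphi_i-\varphi_j\|_{r/\Gamma_l}\le\Gamma_lT\quad\text{whenever $i,j$ share a block.}\tag{11}$$
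Singletons work for $l=k$, and the case $l=1$ implies (b).

Suppose such a partition is given with $l\ge2$. Put $r'=r/\Gamma_l$ and $T'=(\Gamma_l+k)T$, so that $r'\ge\max\{2k,L_l\}$. In each block $J$ choose one exponent $\varphi_J$, and set
$$v_J=\sum_{i\in J}\mathrm e^{\varphi_i-\varphi_J}.$$
By Eq. (11), $\|v_J\|_{r'}\le\mathrm e^{T'}$. If $\|v_J\|_{r'/2}<\mathrm e^{-T'}$, then $\|v_J\mathrm e^{\varphi_J}\|_k\le\mathrm e^{T-T'}\le\mathrm e^{-T}$, which is (a). So every $v_J$ is $(r',T')$-regular.

Apply Lemma C.3 to the $l$ terms of $\sum_Jv_J\mathrm e^{\varphi_J}=\sum_i\mathrm e^{\varphi_i}$. Its first alternative contradicts the assumed smallness of this sum, because $L_lT'<C_kT$. Hence two of the chosen exponents differ by at most $L_lT'$ on $D_{r'/L_l}$. Merge their blocks. The triangle inequality gives Eq. (11) for $l-1$. ∎

## D Proof of Theorem 2.6 (Stable Identification)

**Constants.** Let $C=C_6$ from Theorem 2.5. We use the two-constants theorem (Ransford, 1995) in the following form. There is an absolute $\gamma\in(0,1)$ such that, for holomorphic $F$ and $\xi\le1\le H$, the bounds $|F|\le\xi$ on $[0,1]$ and $\|F\|_7\le H$ imply $\|F\|_6\le H\xi^{\gamma}$.

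Choose $A'\ge1$ with $2A\exp(A(1+2r)^\rho)+\pi\le\exp(A'r^\rho)$ for all $r\ge1$. Choose $\theta\in(0,1]$ with $CA'\theta^\rho\le\gamma/2$. We prove the theorem with $c=\theta/(16C^3)$.

**Reduction to a line.** Suppose the theorem fails for some $s$. Then there is a sequence of counterexamples $(a,b,\epsilon)$ with $\epsilon\to0$. We suppress its index. All statements below hold far enough along a subsequence, and $O(\cdot)$ constants do not depend on the index.

By Montel's theorem, we may assume that $a\to a^*$ and $b\to b^*$ locally uniformly on $\mathbb C^m$. The oscillation bounds pass to $a^*$, and $q_{a^*}=q_{b^*}$ on $\mathcal X$. By Lemma 2.4, after exchanging $b_1$ and $b_2$ if necessary, $b^*=a^*$.

Let $\mathbf x\in\mathcal X$ maximize $\max_k|a_k-b_k|$, and assume $\mathbf x\to\mathbf x^*$. Fix $\mathbf p\in\mathcal X$ such that
$$|a_1^*(\mathbf p)-a_1^*(\mathbf x^*)|>s/3\tag{12}$$
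and such that each of $a_2^*$ and $a_1^*-a_2^*$ takes different values at $\mathbf p$ and $\mathbf x^*$. This is possible because Eq. (12) holds on a non-empty relatively open set, while the other conditions exclude nowhere dense sets.

Restrict all functions to the line $z\mapsto\mathbf x+z(\mathbf p-\mathbf x)$. With the notation of Eq. (9), let
$$F=\sum_{i=1}^3\big(\mathrm e^{\alpha_i}-\mathrm e^{\beta_i}\big).$$
On $[0,1]$ we have $F=1/q_a-1/q_b=O(\epsilon)$, and $\|F\|_7=O(1)$. Hence $\|F\|_6\le\epsilon^{\gamma/2}$. We regard $F$ as a sum of six exponentials, with exponents $\alpha_i$ and $\beta_i+\pi\mathrm i$. These exponents are $O(1)$ on $D_6$.

**A small subsum.** Put
$$r=\theta r_{1/\epsilon},\qquad T=A'r^\rho,\qquad r'=r/C,\qquad T'=\frac{sr'}{8C^2}=2c\,s\,r_{1/\epsilon}.$$
Note that $T'\le T$. We claim that some non-empty proper subsum of $F$ is at most $\mathrm e^{-T'}$ in modulus on $D_6$. Suppose not.

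The six exponents are bounded by $\mathrm e^T$ on $D_r$. Since $\log r\le\log\log(1/\epsilon)$, we have $CT\log r\le(\gamma/2)\log(1/\epsilon)$, and so $\|F\|_6\le r^{-CT}$. Theorem 2.5 applies with $(r,T)$ and must give alternative (b). Now $\alpha_1=\alpha_3-\alpha_2$ and $\alpha_2=\alpha_3-\alpha_1$, and likewise for the $\beta_i$. Thus all six exponents are bounded by $2CT+\pi$ on $D_{r'}$.

Since $s$ is fixed and $r\to\infty$, eventually $2CT+\pi\le\mathrm e^{T'}$ and $T'\ge\log r'$. Also $\|F\|_6\le(r')^{-CT'}$. So Theorem 2.5 applies with $(r',T')$ and again gives (b). In particular $\|\alpha_1\|_{r'/C}\le CT'$. By the Schwarz lemma,
$$|\alpha_1(1)-\alpha_1(0)|\le\frac{2CT'}{r'/C}=\frac s4.$$
In the limit this contradicts Eq. (12), and the claim follows.

**Recovering the factors.** We may assume that the small subsum always uses the same indices. In the limit it becomes a relation $\sum_i\mu_i\mathrm e^{\alpha_i^*}=0$ with $\mu_i\in\{0,\pm1\}$. By the choice of $\mathbf p$, the $\alpha_i^*$ have non-constant differences on the limiting line. Borel's theorem forces every $\mu_i=0$.

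So the subsum consists of one or two complete pairs $\mathrm e^{\alpha_i}-\mathrm e^{\beta_i}$. Passing to the complementary subsum if needed, and using $\|F\|_6\le\mathrm e^{-T'}$, we find an $i$ with
$$\|\mathrm e^{\alpha_i}-\mathrm e^{\beta_i}\|_6\le2\mathrm e^{-T'}.$$

Write $P_k=\mathrm e^{-a_k}$ and $Q_k=\mathrm e^{-b_k}$. If $i\in\{1,2\}$, then $(P_i-Q_i)(0)=O(\mathrm e^{-T'})$. If $i=3$, then both $P_1P_2-Q_1Q_2$ and $P_1+P_2-Q_1-Q_2$ are $O(\mathrm e^{-T'})$ on $D_6$. The same is therefore true of
$$(P_1-Q_1)(P_1-Q_2)=P_1(P_1+P_2-Q_1-Q_2)-(P_1P_2-Q_1Q_2).$$
The factor $P_1-Q_2$ converges to $\mathrm e^{-a_1^*}-\mathrm e^{-a_2^*}\not\equiv0$. Choose a circle about 0 in $D_6$ on which this limit has no zero. The maximum principle on that circle gives $(P_1-Q_1)(0)=O(\mathrm e^{-T'})$.

In every case, one of the two differences $(P_k-Q_k)(0)$ is $O(\mathrm e^{-T'})$. At $z=0$ the $P_k$ and $Q_k$ are positive and bounded away from $0$ and $\infty$. The identity
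$$F=(P_1-Q_1)(1+P_2)+(1+Q_1)(P_2-Q_2)$$
then bounds the other difference as well. By the choice of $\mathbf x$,
$$\max_k\|a_k-b_k\|_\infty=O(\mathrm e^{-T'}).$$
Eventually this is at most $\mathrm e^{-T'/2}=\exp(-csr_{1/\epsilon})$, contradicting the choice of the sequence. ∎

## E Proof of Theorem 2.7 (Lower Bound)

The class $\mathcal P(s)$ grows as $s$ decreases. After adjusting $c$, we may therefore assume $s\ge1/r_n$, which implies $s\ge1/n$.

Choose $c_0\ge3$ with $\sigma(c_0-3)-\sigma(3-c_0)\ge\delta$, and put $B_0=c_0+2\|x_1\|_h+1$. Let $A$ and $\kappa$ be as in Definition 2.3. Since $r_n^\rho\log r_n\ge(\log n)/(2\rho)$, there is a constant $C'$ such that $r=C'r_n$ satisfies $r\ge A$ and
$$r^{-r^\rho/A}\le\min\{1/n,\ \mathrm e^{-c_0-2r}/16\}.\tag{13}$$
Set
$$\mu=\frac1{8Ar^\kappa},\qquad t=\frac\mu8\,\mathrm e^{-c_0-2sr}.$$

**Two pairs with the same product.** The first pair is affine:
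$$a_1=c_0+sx_1,\qquad a_2=-c_0+2sx_1.$$
All four oscillations in Assumption 2.1 are at least $2s$. Define
$$w_1=(1+\mathrm e^{a_1})(\mathrm e^{t}-1),\qquad w_2=(1+\mathrm e^{a_2})(\mathrm e^{-t}-1),$$
and put $u_k=-\log(1+w_k)$ and $b_k=a_k+u_k$.

For complex $|x_1|\le r$ we have $|w_k|\le4t\,\mathrm e^{c_0+2sr}=\mu/2$ and $|w_k'|\le s\mu/2$. So $u_k$ is holomorphic on $D_r$, with $\|u_k\|_r\le\mu$ and $\|u_k'\|_r\le s\mu$. Direct substitution gives
$$\sigma(b_1)=\mathrm e^{-t}\sigma(a_1),\qquad\sigma(b_2)=\mathrm e^{t}\sigma(a_2).$$
Thus $q_b=q_a$, while $\sigma(a_1)-\sigma(b_1)\ge t/4$ on $\mathcal X$.

**Moving into the model.** Apply Eq. (1) to $u_k/\mu$. By Eq. (13), we obtain heads $\tilde u_k$ with
$$\|\tilde u_k\|_h\le1,\qquad\|\tilde u_k-u_k\|_\infty\le\min\{\mu/n,\ t/2\}.$$
Put $\tilde b_k=a_k+\tilde u_k$. Both $a$ and $\tilde b$ satisfy Assumption 2.1:

- All norms are at most $B_0$.
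- Since $\operatorname{osc}\tilde u_k\le2s\mu+2\mu/n\le s/2$, the four oscillations remain at least $s$.
- The first logit is at least $c_0-3$ and the second is at most $3-c_0$, which gives dominance.

As $\sigma$ is $\frac14$-Lipschitz,
$$\|q_a-q_{\tilde b}\|_\infty\le\frac1{16n},\qquad\sigma(a_1)-\sigma(\tilde b_1)\ge\frac t8\ \text{ on }\mathcal X.\tag{14}$$

**Testing.** Give each label the pair $a$ or $\tilde b$ by an independent fair coin. Let $(U_1,\dots,U_K)$ be independent of $\mathbf x$, with uniform marginals on $[0,1]$ and any fixed joint law. Generate
$$y_j=\mathbb I[U_j>1-\eta_j(\mathbf x)],\qquad\bar y_j=\mathbb I[U_j\le(1-\eta_j(\mathbf x))e_j(\mathbf x)].$$
Every resulting law lies in $\mathcal P(s)$. By Eq. (14), changing the $j$-th coin changes the law of the sample by at most $1/16$ in total variation.

By Pinsker's inequality, label $j$ contributes at least $2\,\mathbb E_{\mathbf x}(f_j-\eta_j)^2$ to the excess risk. For any $f_j$, these contributions under the two values of the coin sum to at least $t^2/64$. The average expected contribution of label $j$ is therefore at least
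$$\frac12\cdot\frac{15}{16}\cdot\frac{t^2}{64}.$$
Averaging over $j$ and substituting $t$ proves Eq. (4).

For (i), the two values of $\pi_j$ differ by at least $t/8$, and the same argument applies. For (ii), use $b$ in place of $\tilde b$. It lies within $1/n$ of $\tilde b$ and gives exactly the same observed law as $a$. ∎

*Remark.* Take $U_j=U+j/K \bmod 1$ for a single uniform $U$. Then some $U_j$ is at most $1/K$. If $K\ge2/\sigma(-c_0-3)$, every instance in the construction receives a complementary label.

## F Proof of Theorem 2.8 (Upper Bound)

The procedure separates over labels. Fix one label, drop its index, and let $a$ be its true pair. All heads of norm at most $B$ lie in one class $\mathcal E(A,\rho)$. They are uniformly bounded and uniformly Lipschitz on $\mathcal X$, so all modelled probabilities stay away from 0 and 1.

**Uniform deviations.** The Taylor coefficient of index $\nu$ of such a head is $O(2^{-|\nu|})$. Truncating at degree $O(\log n)$ in each variable and rounding gives a $1/n$-net in $\|\cdot\|_\infty$ of log-cardinality $O(\log^{m+1}n)$.

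Apply Hoeffding's inequality with a union bound over the net. For large $n$, with probability at least $1-1/n$, the sample mean of each of the following is within $n^{-1/3}$ of its expectation:

- the loss in Eq. (5), for every admissible pair $b$;
- $(1-\bar y/e)\ell(f)$ and $(\bar y/e)\bar\ell(f)$, for every admissible $f$;
- $\sigma(a_1)$, $\sigma(a_2)$ and $\bar y/e$.

We work on this event.

**The product.** Let $\hat q$ be the fitted product. Compare Eq. (5) at its minimizer and at $a$, and use Pinsker's inequality:
$$2\,\mathbb E_{\mathbf x}(\hat q-q_a)^2\le2n^{-1/3}+2B^2\lambda_n.$$
The difference $\hat q-q_a$ is uniformly Lipschitz and the density is bounded below. Hence $\|\hat q-q_a\|_\infty^{m+2}=O(n^{-1/3})$. For large $n$ this gives $\|\hat q-q_a\|_\infty\le n^{-\beta}$, where $\beta=1/(4m+8)$.

**The factors.** We have $r_{n^\beta}\ge\beta r_n$ for large $n$. By Theorem 2.6, the fitted logits are, up to exchange, uniformly within
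$$\zeta=\exp(-c\beta s\,r_n)$$
of the true ones. For large $n$, $n^{-1/3}\le\zeta<\delta/4$.

The sample mean of each fitted factor is within $2\zeta$ of the corresponding true mean, so step 2 orients the factors correctly. Since $\mathbb E[\bar y/e]=\pi$, each of $\|\hat e-e\|_\infty$, $|\hat\pi-\pi|$ and $|\hat W-\pi|$ is $O(\zeta)$. It follows that
$$\max_i\big|\omega_i-\bar y_i/e(\mathbf x_i)\big|=O(\zeta).$$

**The classifier.** We have $\mathbb E[\bar y/e\mid\mathbf x]=1-\eta$. Uniformly in $f$, the expression inside the absolute value in Eq. (6) is therefore within $O(\zeta)$ of $\mathbb E[y\ell(f)]$. This expectation is non-negative, so taking the absolute value does not increase the error. The second term is within $O(\zeta)$ of $\mathbb E[(1-y)\bar\ell(f)]$.

The true posterior $\eta=\sigma(-a_1)$ is admissible, so the minimizer has excess risk $O(\zeta)$. The exceptional event contributes $O(1/n)$ in expectation. Summing over labels and halving the constant in the exponent proves Eq. (7).

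If the true $e$ and $\pi$ are used in step 3, the same argument holds with $\zeta=n^{-1/3}$. ∎

## G Proofs of Propositions 3.1 and 3.2

Here $|\mathbf z|$ is the Euclidean norm. In the first two parts, $u$ is as in Definition 2.3 and $r$ is large.

**Proposition 3.1(i).** Take $h(\mathbf x)=(\mathbf x^{\otimes k}/(k!)^{1/\rho})_{k\ge0}$. All polynomials are heads, which gives universality. The inequality
$$\frac{|\mathbf z|^k}{(k!)^{1/\rho}}=2^{-k}\Big(\frac{(2|\mathbf z|)^{\rho k}}{k!}\Big)^{1/\rho}\le2^{-k}\exp\big((2|\mathbf z|)^\rho/\rho\big)$$
shows that the order is at most $\rho$.

The $k$-th Taylor coefficient of $u$ is at most $r^{-k}$ in modulus. Let $\tilde u$ be the Taylor polynomial of degree $N=\lfloor(r/2)^\rho\rfloor$ in $x_1$. For $k\le N$ we have $\|x_1^k\|_h\le(k!)^{1/\rho}\le(r/2)^k$, so $\|\tilde u\|_h\le2$. The error on $\mathcal X$ is at most $2r^{-N-1}$. This gives Eq. (1) with $\kappa=0$.

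**Proposition 3.1(ii).** Take as features $\mathbf x$ and the functions $\mathrm e^{-\mathbf x^\top\mathbf x/2}\mathbf x^\nu/\sqrt{\nu!}$ for all multi-indices $\nu$. Universality follows from the density of polynomials. By Cauchy–Schwarz, a head of norm at most 1 is entire and bounded by $1+|\mathbf z|+\mathrm e^{|\mathbf z|^2}$.

Expand $u(z_1)\mathrm e^{\mathbf z^\top\mathbf z/2}=\sum_\nu d_\nu\mathbf z^\nu$, put $N=\lfloor r^2\rfloor$, and let
$$\tilde u(\mathbf x)=\mathrm e^{-\mathbf x^\top\mathbf x/2}\sum_{\max_i\nu_i\le N}d_\nu\mathbf x^\nu.$$
For the retained indices, Cauchy's estimate with radii $\sqrt{\nu_i}$ and Stirling's bound give
$$\nu!\,d_\nu^2\le\prod_{i:\nu_i\ge1}\nu_i!\,(\mathrm e/\nu_i)^{\nu_i}\le(\mathrm er)^m.$$
There are at most $(2r^2)^m$ such indices, so $\|\tilde u\|_h^2\le(2\mathrm er^3)^m$.

For the omitted indices, Cauchy's estimate with all radii equal to $r$ gives $|d_\nu|\le\mathrm e^{mr^2/2}r^{-\sum_i\nu_i}$. The error on $\mathcal X$ is thus at most $m2^m\mathrm e^{mr^2/2}r^{-N-1}\le r^{-r^2/2}$. This gives Eq. (1) with $\kappa=3m/2$. ∎

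**Proposition 3.2.** Repeat Appendix E with the given fixed $r$ and with $\mu=1/(8A)$. The functions $u_k$ are now themselves heads of norm at most 1, so we may take $\tilde b=b$. The pairs $a$ and $b$ both satisfy Assumption 2.1 and give the same observed law. Their posteriors differ everywhere by at least $t/4\ge\mu\,\mathrm e^{-c_0-2r}/32$, a bound independent of $n$ and $s$. The testing step then gives $\mathfrak M_n(s)\ge c$. ∎
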